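# SYMMETRIC NONNEGATIVE MATRICES REALIZE AN ASYMPTOTICALLY VANISHING FRACTION, BY VOLUME, OF THE REAL SPECTRA OF NONNEGATIVE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the real lists with Perron root 1 that are spectra of nonnegative matrices of order $n+1$. It is shown that the fraction of them, by Lebesgue measure, that are spectra of symmetric nonnegative matrices is at most $C(\log n)^{-c}$, where $c,C>0$ are absolute constants. The obstruction is a convexity theorem: if $A$ is symmetric and nonnegative, $f$ and $g$ are nonnegative unit vectors, and $g^Te^{tA}f$ is not identically zero, then $t\log(g^Te^{tA}f)$ is a convex function of $t^2$ for $t>0$. This gives explicit necessary conditions for symmetric realizability in every order. Asymptotically almost every realizable real list violates them.

**Key words.** inverse eigenvalue problem, nonnegative matrices, symmetric matrices, matrix exponential, random spectra

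**AMS subject classifications.** 15A18, 15A29, 15B48, 60C05

## 1. Introduction

Call a list of numbers *realizable* if it is the spectrum of an entrywise nonnegative matrix, and *symmetrically realizable* if that matrix can be taken symmetric.

The *real nonnegative inverse eigenvalue problem* (RNIEP) asks which real lists are realizable. The *symmetric nonnegative inverse eigenvalue problem* (SNIEP), studied by Fiedler [6], asks which are symmetrically realizable.

The two problems have the same answer in orders up to four. Johnson, Laffey, and Loewy [10] proved that they differ in general, and they already differ in order five [4]. Much of the later work on symmetric obstructions concerns order five; see [16], the recent paper [9], and the survey [11]. In the other direction, Ellard and Šmigoc [5] showed that the classical sufficient conditions of Suleimanova, Kellogg, Borobia, Soto, and others all give symmetrically realizable lists. These results leave open whether symmetry excludes a few exceptional lists or most of them.

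The question also arises in Orsi's work on numerical methods [13]. He gives one algorithm for the SNIEP and a more expensive one for the general problem, and observes that the second reduces to the first on a real list if it is started at a symmetric matrix and uses real Schur vectors [13, Remark 4.6]. In his experiments the symmetric algorithm needs fewer iterations as the order grows [13, Remark 6.1]. Those test lists are taken from symmetric matrices, however. How much is lost by imposing symmetry on a typical solvable real instance?

In this paper we show that asymptotically almost everything is lost. Normalize the Perron root to 1 and identify $\lambda=\{1,\lambda_1,\dots,\lambda_n\}$ with a point of $[-1,1]^n$. Let

$$\mathcal S_n\subset\mathcal R_n\subset\mathcal T_n\subset[-1,1]^n$$

consist, respectively, of the symmetrically realizable lists, the realizable lists, and the lists whose power sums $s_k(\lambda)=1+\sum_i\lambda_i^k$ are all nonnegative. Volume in this cube was used to measure the realizable region by Paparella and Taylor [14], who computed the upper bound given by $s_1\ge0$.

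THEOREM 1.1. *There are absolute constants $c,C>0$ such that, for all $n\ge2$,*

$$\operatorname{vol}(\mathcal S_n)\le C(\log n)^{-c}\operatorname{vol}(\mathcal R_n).$$

Hence the sufficient conditions unified in [5] cover a vanishing fraction of $\mathcal R_n$. So does any numerical method whose iterates stay symmetric. The theorem is asymptotic, and the constants we obtain say nothing about small orders.

The main tool is a necessary condition for the SNIEP, Corollary 3.2, which to our knowledge is new. It implies that for a symmetrically realizable list the function $e^{-t}\sum_{z\in\lambda}\sinh(tz)$ cannot have a parabolic dip that comes very close to zero. When about $2^j$ eigenvalues contribute to the sum, the relative height of a dip must be at least of order $1/j$. The conditions $s_k\ge0$ impose no such restriction, and a deeper dip can be created at a cost in probability of order $1/j$. The divergence of $\sum1/j$ then gives $\operatorname{vol}(\mathcal S_n)=o(\operatorname{vol}(\mathcal T_n))$. To pass from $\mathcal T_n$ to $\mathcal R_n$ we need an auxiliary nonsymmetric construction. In contrast to the Boyle–Handelman theorem [2], it may not append zeros to the list.

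Two ideas are borrowed from other areas. The proof of the convexity theorem was suggested by the time dependence of the entropic transport cost of diffusions [3] and by thermodynamic uncertainty relations [1, 7], which bound the precision of a Markov process by its entropy production. The use of a long chain of fast states in section 4 comes from the theory of phase-type distributions [12].

Section 2 introduces counting functions. Section 3 proves the necessary condition, and section 4 gives the nonsymmetric construction. Section 5 applies both to random lists and proves Theorem 1.1.

**Notation.** $\mathbb P$ and $\mathbb E$ refer to independent uniform $\lambda_1,\dots,\lambda_n\in[-1,1]$. The letters $c,C$ denote positive constants whose values may change. They, and the constants in $O(\cdot)$, do not depend on $n$, on the list, or on the scale under consideration. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

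## 2. Counting functions

Except in section 3, lists have nonzero members in $[-1,1]$ with distinct moduli. This excludes only a null set of the cube.

The *depth* of $z\in[-1,1]$ is $y(z)=n(1-|z|)$. The *counting function* of a list $\mu$ is

$$W_\mu(y)=\sum_{z\in\mu,\ y(z)\le y}\operatorname{sign}z .$$

It vanishes for $y<0$, is constant for $y\ge n$, and is additive over unions of lists. For a function $V$ that vanishes on the negative axis, and $0\le x<n$, define

$$L_kV=\frac kn\int_0^nV(y)\Big(1-\frac yn\Big)^{k-1}dy,\qquad (S_xV)(y)=V\Big(\frac{y-x}{1-x/n}\Big).$$

Direct integration gives

$$s_k(\mu)=L_kW_\mu\quad(k\text{ odd}),\qquad L_kS_xV=(1-x/n)^kL_kV. \tag{2.1}$$

LEMMA 2.1. *A list $\mu$ is realizable if $W_\mu\ge0$ everywhere. It is also realizable if it has exactly one positive member and a nonnegative sum.*

*Proof.* In the first case each negative member $-b$ can be matched with its own positive member $a\ge b$. The pair is the spectrum of $\frac12\begin{pmatrix}a-b&a+b\\a+b&a-b\end{pmatrix}$, and unmatched members give $1\times1$ blocks. The second case is Suleimanova's theorem [17, 15]. □

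We will change counting functions by moving the members of a list. Let $\xi\in C^2[0,n]$ vanish near 0, with $|\xi'|\le1/2$. Then

$$T_\xi(z)=z+\xi(y(z))/n$$

is an increasing bijection of $[-1,1]$. Applied to each member of $\lambda$, it has Jacobian $J_\xi(\lambda)=\prod_i\big(1-\operatorname{sign}(\lambda_i)\,\xi'(y(\lambda_i))\big)$. Thus, for every event $\mathcal E$,

$$\mathbb P(\mathcal E)=\mathbb E\big[\mathbf 1\{T_\xi\lambda\in\mathcal E\}\,J_\xi(\lambda)\big]. \tag{2.2}$$

The inequality $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$ and integration by parts give

$$\log J_\xi(\lambda)\ge-\xi'(n)W_\lambda(n)+\int_0^n\xi''W_\lambda-\sum_i\xi'(y(\lambda_i))^2. \tag{2.3}$$

## 3. The symmetric problem

The results of this section hold in every order and need no normalization of the spectrum.

THEOREM 3.1. *Let $A$ be symmetric and nonnegative, and let $f,g$ be nonnegative unit vectors such that $g^Te^{tA}f$ is not identically zero. Then $\ell(t)=\log(g^Te^{tA}f)$ satisfies*

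$$t^2\ell''(t)+t\ell'(t)-\ell(t)\ge0\qquad(t>0). \tag{3.1}$$

*Equivalently, $t\ell(t)$ is a convex function of $t^2$.*

*Proof.* The second derivative of $t\ell(t)$ with respect to $t^2$ is the left side of (3.1) divided by $4t^3$, which gives the equivalence. By scaling $A$ we may take $t=1$. By continuity we may assume that $f$ and $g$ have positive entries. Below, $\ell,\ell',\ell''$ denote values at 1, and $p=e^\ell$.

For $0\le s\le1$ put $f(s)=e^{sA}f$ and $g(s)=e^{(1-s)A}g$. Define

$$\pi_i=\frac{f_i(s)g_i(s)}p,\qquad \alpha_{ij}=\frac{g_i(s)A_{ij}f_j(s)}p,\qquad a_i=\frac{(Af(s))_i}{f_i(s)}.$$

Then $\pi$ is a probability vector and $\sum_i\pi_ia_i=\ell'$. With a dot for $d/ds$,

$$\dot\pi_i=\sum_j(\alpha_{ij}-\alpha_{ji}),\qquad \pi_i\dot a_i=\sum_j\alpha_{ij}(a_j-a_i).$$

Let $v(s)=\sum_i\pi_ia_i^2-(\ell')^2\ge0$ be the variance of $a$ under $\pi$. The last two formulas give the first identity below:

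$$\sum_{i,j}\alpha_{ij}(a_j-a_i)^2=-\dot v,\qquad \sum_{i,j}\alpha_{ij}(a_j-a_i)=\ell''-v .$$

The second follows from $\sum_{i,j}\alpha_{ij}a_j=\ell''+(\ell')^2$ and $\sum_j\alpha_{ij}=\pi_ia_i$. Setting $\delta_{ij}=s(a_j-a_i)$, we obtain

$$\int_0^1\sum_{i,j}\alpha_{ij}(2\delta_{ij}+\delta_{ij}^2)\,ds=\int_0^1\Big(2s\ell''-\frac d{ds}(s^2v)\Big)ds=\ell''-v(1)\le\ell''. \tag{3.2}$$

Suppose $i<j$ and $A_{ij}>0$. As $\delta_{ji}=-\delta_{ij}$, the terms $(i,j)$ and $(j,i)$ of the integrand add up to

$$2(\alpha_{ij}-\alpha_{ji})\delta_{ij}+(\alpha_{ij}+\alpha_{ji})\delta_{ij}^2\ \ge\ -\frac{(\alpha_{ij}-\alpha_{ji})^2}{\alpha_{ij}+\alpha_{ji}}\ \ge\ -\frac12(\alpha_{ij}-\alpha_{ji})\log\frac{\alpha_{ij}}{\alpha_{ji}}.$$

The last step is the inequality between the logarithmic and arithmetic means. Because $A$ is symmetric, the logarithm equals $\theta_i-\theta_j$, where $\theta_i=\log(g_i(s)/f_i(s))$. Summing over $i<j$ and using $\sum_i\pi_i\dot\theta_i=-2\ell'$, we get from (3.2)

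$$\ell''\ge-\frac12\int_0^1\sum_i\dot\pi_i\theta_i\,ds=-\frac12\Big[\sum_i\pi_i\theta_i\Big]_{s=0}^{s=1}-\ell'.$$

At $s=1$ we have $\theta_i=\log(g_i^2/\pi_i)-\ell$. Jensen's inequality and $\|g\|=1$ therefore give $\sum_i\pi_i\theta_i\le-\ell$. At $s=0$ we have $-\theta_i=\log(f_i^2/\pi_i)-\ell$, so $-\sum_i\pi_i\theta_i\le-\ell$. Hence $\ell''\ge\ell-\ell'$. □

COROLLARY 3.2. *Let $\mu$ be symmetrically realizable, and suppose $\sum_{z\in\mu}\sinh(tz)$ is not identically zero. Then for every $t_0\ge0$,*

$$t\,\log\frac{\sum_{z\in\mu}\sinh((t_0+t)z)}{\sum_{z\in\mu}\cosh(t_0z)}$$

*is a convex function of $t^2$ for $t>0$.*

*Proof.* Let $A$ be a symmetric realization and put

$$B=\begin{pmatrix}0&A\\A&0\end{pmatrix},\qquad Q=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad F=e^{t_0B/2},\qquad G=QF.$$

All four matrices are nonnegative, and $Q$ commutes with $B$. Thus

$$\operatorname{tr}(G^Te^{tB}F)=2\sum_{z\in\mu}\sinh((t_0+t)z),\qquad \|F\|^2=\|G\|^2=2\sum_{z\in\mu}\cosh(t_0z).$$

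Apply Theorem 3.1 to $I\otimes B$, with $f$ and $g$ formed by stacking the columns of $F/\|F\|$ and $G/\|G\|$. □

REMARK 3.3. A real spectrum is not enough for Theorem 3.1. For the corner entry of a nilpotent Jordan block of order $m+1\ge2$ we have $\ell(t)=\log(t^m/m!)$. The left side of (3.1) is then $-\ell(t)$, which is negative for large $t$.

## 4. The general problem

This section shows that a sufficiently dense list whose power sums are positive with a margin becomes realizable after a few sign changes. We split the list into many short lists, each realized by the following lemma.

LEMMA 4.1. *Let $I_1>\dots>I_m$ be disjoint closed intervals in $(0,\infty)$, where $I_j$ has distinct endpoints $a_j,b_j$ in either order. There are numbers $w_j$ with $\sqrt{w_j}\in I_j$, and numbers $\rho_j$ with the sign of $a_j-b_j$, that have the following properties.*

(i) *The list $\{a_1,-b_1,\dots,a_m,-b_m\}$ is realizable if*

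$$\omega_k:=\sum_{j\le k}\rho_j\prod_{i>k}(w_j-w_i)\ge0\qquad(k=1,\dots,m).$$

(ii) *If $I_j$ has distance at least $\Delta$ from 0 and from the other intervals, and $\sum_i|a_i-b_i|\le\theta\Delta$ with $\theta\le1$, then $\rho_j=(a_j-b_j)(1+O(\theta))$.*

*Proof.* Write $p(z)=\prod_j(z-a_j)(z+b_j)=E(z^2)-zD(z^2)$ and $B(z)=p(z)/p(-z)$. On $I_j$,

$$B(z)=\beta(z)\frac{z-a_j}{z-b_j}\quad\text{with }\beta>0,$$

so $B$ runs from $-\infty$ at $b_j$ to 0 at $a_j$. Hence $B(c_j)=-1$ for some $c_j\in I_j$. The numbers $w_j=c_j^2$ are the $m$ roots of $E$, so $c_j$ is unique and $B'(c_j)$ has the sign of $a_j-b_j$. Taking residues in $zD(z^2)/E(z^2)=(1-B)/(1+B)$ gives

$$\frac{D(w)}{E(w)}=\sum_j\frac{\rho_j}{w-w_j},\qquad\rho_j=\frac4{B'(c_j)}.$$

Logarithmic differentiation of $B$ yields, with $\beta$ and $\beta'$ evaluated at $c_j$,

$$\frac{a_j-b_j}{\rho_j}=\frac{(1+\beta)^2}{4\beta}-\frac{(a_j-b_j)\beta'}{4\beta}.$$

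Under the assumptions of (ii), $|\log\beta|\le2\theta$ and $|\beta'/\beta|\le2\theta/\Delta$. This proves (ii).

Newton's expansion of each $1/(w-w_j)$ at the nodes $w_m,w_{m-1},\dots$ gives

$$\frac{D(w)}{E(w)}=\sum_k\frac{\omega_k}{\prod_{i\ge k}(w-w_i)}=\omega^T(wI-M)^{-1}e_m,$$

where $M$ is bidiagonal with diagonal $w_1,\dots,w_m$ and ones above it. Therefore $\begin{pmatrix}e_m\omega^T&M\\I&0\end{pmatrix}$ has characteristic polynomial $\det(z^2I-M-ze_m\omega^T)=p(z)$. It is nonnegative if $\omega\ge0$. □

From now on $\gamma=10^{-4}$. A list is *dense at scale $x$* if every subinterval of $[x,\min(x^2,n)]$ of length $x^\gamma$ contains the depth of a positive member and the depth of a negative member.

LEMMA 4.2. *Given $C_1$, let $x$ be sufficiently large, with $x\le n/4$. Let $V$ be a step function that vanishes for $y<x$ and satisfies, for $y'\le y$, $x\le y\le n$, and all odd $k$,*

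$$|V(y)|\le C_1y^\gamma x^{1/2},\qquad |V(y)-V(y')|\le C_1y^\gamma(1+y-y')^{1/2},\qquad L_kV\ge0. \tag{4.1}$$

*Let $\lambda$ be dense at scale $x$, with at most $x^{0.7}$ members marked as used. Then there is a realizable list $\mu$ of at most $x^{0.65}$ unused members, all of depth at least $x$, such that $W_\mu\le Cx^{1/2+6\gamma}$ everywhere and*

$$W_\mu(y)\le V(y)+2y^{1/2-2\gamma}\qquad(x\le y\le n-3n^{0.99}). \tag{4.2}$$

*Proof.* Put

$$q=x^\gamma,\qquad\Lambda=\min(n,xq^{20}),\qquad h=xq^{-100}=x^{0.99},$$

and on $[x,\Lambda]$ define $m(y)=q^{-4}y^{1/2}$ and $U=V+m$. On this interval (4.1) gives $|V|\le Cq^2x^{1/2}$, $|U|\le2q^6x^{1/2}$, and

$$|V(y)|\le m(y)/4\quad\text{if }y\le x+xq^{-13}\text{ or }y\ge xq^{13}. \tag{4.3}$$

*Step 1: positivity along progressions.* Let $y_1\in[x,x+h)$, and let $y_1<\dots<y_R$ be the terms $y_1+(j-1)h$ that are at most $\Lambda-2h$. Then $R\le q^{120}$. Put $r_j=1-y_j/n$. We claim that

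$$\sum_{j\le R}U(y_j)(r_j/r_1)^k\ge\tfrac12q^{-4}x^{1/2}\qquad\text{for all even }k\ge0. \tag{4.4}$$

Let $t=k/n$, and suppose first that $t\ge q^{14}/x$. By (4.3), the terms with $y_j\le x+xq^{-13}$ are positive, and the first is at least $\frac34q^{-4}x^{1/2}$. In all other terms $(r_j/r_1)^k\le e^{-q/2}$. This gives (4.4).

Now let $t<q^{14}/x$ and $\varphi(y)=((n-y)/(n-x))^k$. For $y\ge x$ we have $\varphi(y)\le e^{-t(y-x)}$, and also $\varphi(y)\ge e^{-2t(y-x)}$ if $y\le n/2$. We show that

$$\int_x^\Lambda(V+m/2)\varphi\ge-1$$

by considering three cases.

- If $\Lambda=n$, it follows from $L_{k+1}V\ge0$.
- If $\Lambda<n$ and $t\ge q/\Lambda$, it follows from $L_{k+1}V\ge0$ and $\int_\Lambda^n|V|\varphi\le x^2e^{-q/2}\le1$.
- If $\Lambda<n$ and $t<q/\Lambda$, then $\varphi\ge e^{-2}$ on $[x,xq^{19}]$. By (4.3) the integral over $[xq^{13},\Lambda]$ is at least $cx^{3/2}q^{24}$. The rest is at least $-Cx^{3/2}q^{15}$.

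Since $\varphi\ge e^{-2}$ on $[x,x+xq^{-14}]$, it follows that $\int_x^\Lambda U\varphi\ge cx^{3/2}q^{-18}$. As $\varphi$ is monotone with values in $[0,1]$, (4.1) gives

$$\Big|h\sum_jU(y_j)\varphi(y_j)-\int_x^\Lambda U\varphi\Big|\le C(\Lambda q^2h^{1/2}+hq^6x^{1/2})\le Cx^{3/2}q^{-28}.$$

Dividing by $h\varphi(y_1)\le h$ proves (4.4).

*Step 2: selection.* Let $N=\lceil x^{0.6}\rceil$ and $g=h/N$. The *nodes* are the points $z=x+ig\le\Lambda-2h$, $i\ge0$. For each node choose two unused members: a positive one with depth in $[z,z+x^{0.8}]$, and a negative one with depth in the translate of this interval by $gU(z)$. Call them a *slow pair*.

Both intervals lie within $x^{0.9}$ of $z$, and by (4.3) they lie to the right of $x$. Each contains at least $x^{0.79}$ members of each sign, so all choices can be made distinct.

Next put $d=\max(1,\lfloor n/(\Lambda q^{140})\rfloor)$. Then $x\le n/d\le2xq^{160}$, and $d\Lambda/n\le q^{-140}$ if $d\ge2$. Consider the interval of depths of length $x^{0.8}$ that ends at $n(1-\sqrt{1-1/d})$. It lies in $[\Lambda-x^{0.8},\min(x^2,n)]$ and contains at least $x^{0.79}$ disjoint cells of length $2x^\gamma$. Select $N\lceil q^{261}\rceil$ cells without used members. From each, take a positive member in its first half and a negative member in its second half. Call them a *fast pair*.

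The nodes form $N$ progressions as in Step 1. A *group* consists of the slow pairs of one progression and $\lceil q^{261}\rceil$ fast pairs. Let $\mu$ be the union of the $N$ groups. It has at most $x^{0.65}$ members.

*Step 3: each group is realizable.* Apply Lemma 4.1 to a group. The slow pairs have indices $j\le R$, and the fast pairs have $\rho_j>0$. For slow $j$, part (ii) applies with $\Delta=h/(2n)$ and $\theta=q^{-140}$, and gives

$$n\rho_j/g=U(y_j)+O(q^{-134}x^{1/2}). \tag{4.5}$$

For slow $j\ge2$ and fast $i$ we have

$$w_1-w_j=(r_1^2-r_j^2)(1+O(x^{-0.09})),\qquad w_i=1-1/d+O(x^{0.8}/n).$$

These imply

$$\frac{w_1-w_j}{w_1-w_i}=\big(1-(r_j/r_1)^{2d}\big)\big(1+O(q^{-140})\big).$$

For $d=1$ this follows from $r_1\ge1/2$. For $d\ge2$, both $(w_1-w_j)/(w_1-w_i)$ and $1-(r_j/r_1)^{2d}$ equal $d(r_1^2-r_j^2)(1+O(q^{-140}))$.

If $u,u_1,\dots,u_l\in[0,1]$ and $|u_i-u|\le\epsilon(1-u)$ with $\epsilon\le1/2$, then

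$$|u_1\cdots u_l-u^l|\le l\epsilon(1-u)\big(1-\tfrac{1-u}2\big)^{l-1}\le2\epsilon.$$

Hence, for slow $j$ and a product over any $l$ fast indices,

$$\prod_i\frac{w_j-w_i}{w_1-w_i}=(r_j/r_1)^{2dl}+O(q^{-140}). \tag{4.6}$$

Now divide $\omega_k$ by the positive number $(g/n)\prod_{i>k}(w_1-w_i)$. If $k\ge R$, the fast terms are positive. By (4.4)–(4.6), the slow terms sum to at least $(\frac12q^{-4}-Cq^{-14})x^{1/2}>0$.

If $k<R$, each product contains all the fast indices, and its other factors lie in $[0,1]$. For $j\ge2$ it is $O(q^{-140})$ by (4.6), because $2dq^{261}h/n\ge q$. The term $j=1$ is at least $\frac12q^{-4}x^{1/2}$, and the others total $O(q^{-14}x^{1/2})$. Thus every $\omega_k$ is positive.

*Step 4: the counting function.* The fast pairs together contribute 0 or 1 to $W_\mu(y)$. Let $y\in[x,\Lambda]$. A slow pair contributes only if its node $z$ is within $x^{0.9}$ of $y$. Its two depths are then $z$ and $z+gU(y)$, up to errors $O(x^{0.85})$. Counting nodes gives

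$$W_\mu(y)\le\max(U(y),0)+O(x^{0.46}).$$

If $U(y)<0$ and $y\le\Lambda-3h$, the nodes extend across $[y,y+g|U(y)|]$, so $W_\mu(y)=U(y)+O(x^{0.46})$. If $\Lambda<n$, then $U>0$ on $[\Lambda-3h,\Lambda]$ by (4.3). Since $m(y)\le y^{1/2-2\gamma}$, this proves the required bounds for $y\le\Lambda$.

For $\Lambda<y\le n$ we have $W_\mu(y)\le1$, while (4.1) and $y\ge x^{1+20\gamma}$ give $|V(y)|\le y^{1/2-2\gamma}$. □

THEOREM 4.3. *Given $C_2$ and $x_*$, there is a number $Y$ such that the following holds for all sufficiently large $n$. Let $W$ be a step function that vanishes on the negative axis, has $L_kW\ge0$ for all odd $k$, and satisfies*

$$|W(y)-W(y')|\le C_2(1+y)^\gamma(1+y-y')^{1/2}\qquad(y'\le y,\ 0\le y\le n). \tag{4.7}$$

*Suppose $\lambda$ is dense at every scale in $[x_*,n/4]$ and*

$$W_\lambda(y)\ge W(y)+\tfrac12y^{1/2-\gamma}\qquad(x_*\le y\le n).$$

*Then $\lambda$ becomes realizable after changing the signs of some negative members of depth at most $Y$.*

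*Proof.* Fix a large constant $x_1\ge x_*$, and let $x$ run through the numbers $x_1,2x_1,4x_1,\dots$ that are at most $n/4$. Put $V_x=S_xW-S_{2x}W$, except that $V_x=S_xW$ for the last $x$. Then $\sum_xV_x=S_{x_1}W$.

The argument of $W$ in $S_xW(y)$ lies in $[y-x,y]$ and is a 2-Lipschitz function of $y$. Also, the last $x$ exceeds $n/8$. So (2.1) and (4.7) give (4.1) for every $V_x$, with $C_1$ depending only on $C_2$.

Apply Lemma 4.2 to these functions in increasing order of $x$, marking the selected members as used. Fewer than $x^{0.7}$ members are used before stage $x$. Let $\nu$ be the list that remains. Summing (4.2) gives, for a large constant $Y$ and $Y\le y\le n-3n^{0.99}$,

$$W_\nu(y)\ge W(y)-S_{x_1}W(y)+\tfrac12y^{1/2-\gamma}-Cy^{1/2-2\gamma}\log y\ge\tfrac14y^{1/2-\gamma}.$$

For $y>n-3n^{0.99}$ we have $W_\nu(y)\ge-Cn^{1/2+6\gamma}$.

Remove from $\nu$ a further $\lceil n^{1/2+7\gamma}\rceil$ negative members with moduli in $[3n^{-0.01},4n^{-0.01}]$. Divide them into at most $n^{1/2-2\gamma}$ batches, each with sum at least $-1/2$. Join each batch to its own member of $\nu$ in $[1/2,3/4]$, which is also removed. Density at the last scale provides all these members, and the resulting lists are realizable by Lemma 2.1.

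What is left has a nonnegative counting function on $[Y,n]$. Make its members of depth at most $Y$ positive. Its counting function is then nonnegative everywhere, and Lemma 2.1 completes the proof. □

## 5. Random lists

We compare $\mathcal R_n$ and $\mathcal S_n$ separately with $\mathcal T_n$. The difference we want to detect is only a power of $\log n$, so estimates are needed relative to $\mathbb P(\mathcal T_n)$. Throughout, $n$ is large.

### 5.1. Regularity

Put $M_i=2^{-i/2}\max_{y\le2^i}|W_\lambda(y)|$, and let $C_0$ be a sufficiently large absolute constant.

DEFINITION 5.1. *Let $x\le2n$ be a power of two. A list $\lambda$ is* regular at scale $x$ *if the following hold.*

(R1) *For each sign and each interval $I\subset[0,\min(x,n)]$, the number of members of that sign with depth in $I$ differs from $|I|/2$ by at most $(1+|I|)^{1/2}\log^2x$.*

(R2) $\sum_{\sqrt x\le2^i\le x}M_i^2\le C_0\log x$.

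*It is* $x_0$-regular *if it is regular at all such scales $x\ge x_0$.*

LEMMA 5.2. $\mathbb P(\lambda\text{ is not }x_0\text{-regular}\mid\mathcal T_n)\le Cx_0^{-3}$.

*Proof.* We may assume that the scales considered exceed a large constant. We first show that

$$\mathbb P(\lambda\text{ is not regular at scale }x)\le Cx^{-8}. \tag{5.1}$$

For (R1), apply Bernstein's inequality to the $O(x^2)$ intervals with integer endpoints, and approximate other intervals from inside and outside.

For (R2), condition on the depths. By (R1) we may assume that at most $2^{i+1}$ of them lie in $[0,2^i]$ for each relevant $i$. Cut $[0,x]$ into blocks at these points $2^i$. Let $D_i$ be $2^{-i/2}$ times the largest modulus of a partial sum of signs in the block ending at $2^i$. The $D_i$ are independent, and the maximal form of Hoeffding's inequality gives $\mathbb Ee^{cD_i^2}\le2$. So $\sum D_i^2\le C\log x$ except with probability $x^{-8}$. Since $M_i\le\sum_{l\le i}2^{(l-i)/2}D_l$, we have $\sum M_i^2\le12\sum D_i^2$. This proves (5.1).

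Let $\mathcal B_x$ be the event that $x$ is the largest irregular scale. It suffices to prove

$$\mathbb P(\mathcal T_n\cap\mathcal B_x)\le Cx^{-3}\,\mathbb P(\mathcal T_n). \tag{5.2}$$

Let $r_1>\dots>r_n$ be the moduli of the random members and $\sigma_1,\dots,\sigma_n$ their signs. The signs are independent of each other and of the moduli. With probability at least $cm^{-1/2}$, the first $m$ partial sums of the signs are nonnegative. In that case $\sum_{j\le m}\sigma_jr_j^k\ge0$ for all $k$, by partial summation. In particular $\mathbb P(\mathcal T_n)\ge cn^{-1/2}$, so (5.1) gives (5.2) when $x\ge n^{1/10}$.

Let $x<n^{1/10}$, and put

$$H=3x,\qquad X=x^4,\qquad\kappa=e^{-5},\qquad Z_k=\sum_{j>H}\sigma_j(r_j/r_H)^k.$$

Let $\mathcal U$ be the event that

$$(r_{H+X}/r_H)^{n/X}\ge\kappa,\qquad\sum_{H<j\le H+X}\sigma_j\le X/x,\qquad Z_k\ge-(H+1)/\kappa\ \text{ for odd }k\le n/X.$$

Regularity at scale $4X$ gives $r_{H+X}\ge1-4X/n$ and the first two conditions. Together with $s_k\ge0$ it gives the third. Thus $\mathcal T_n\cap\mathcal B_x\subset\mathcal U$.

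Regularity at scale $x$ is determined by the first $H$ members, since (R1) fails if they all have depth at most $x$. The event $\mathcal U$ is independent of those members. Hence

$$\mathbb P(\mathcal T_n\cap\mathcal B_x)\le Cx^{-8}\,\mathbb P(\mathcal U). \tag{5.3}$$

Let $\mathcal U'$ be the event that $Z_k\ge0$ for all odd $k\le n/X$. On $\mathcal U$, changing any $b=\lceil(H+1)/\kappa^2\rceil$ minus signs to plus signs in the block $H<j\le H+X$ produces $\mathcal U'$. Condition on everything except the signs in this block. Changing $b$ random minus signs turns a uniform pattern with $i$ plus signs into a uniform pattern with $i+b$. Moreover, for $i\le X/2+X/(2x)$,

$$\binom X{i+b}\Big/\binom Xi\ge(1-C/x)^b\ge c.$$

Therefore $\mathbb P(\mathcal U')\ge c\,\mathbb P(\mathcal U)$. Requiring also that the first $H$ partial sums of signs be nonnegative gives

$$\mathbb P(s_k\ge0\text{ for odd }k\le n/X)\ge cx^{-1/2}\,\mathbb P(\mathcal U).$$

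For the remaining $k$, use $\mathbb Er_j^a=\prod_{i=0}^{j-1}\frac{n-i}{n-i+a}\le(1+a/n)^{-j}$. By Markov's inequality, $\sum_{j>X^2}r_j^{n/X}\le1$ with probability at least $1/2$. Requiring that the first $X^2$ partial sums of signs be nonnegative then gives

$$\mathbb P(s_k\ge0\text{ for odd }k>n/X)\ge c/X.$$

The last two displayed events are increasing in each $\lambda_i$. By Harris's inequality [8], increasing events of independent variables are positively correlated. So $\mathbb P(\mathcal T_n)\ge cx^{-9/2}\,\mathbb P(\mathcal U)$, and (5.3) gives (5.2). □

LEMMA 5.3. *Let $\lambda$ be $x_0$-regular, with $x_0\ge2$, and let $\xi$ be as in section 2. The difference $W_{T_\xi\lambda}(y)-W_\lambda(y)$ is nonnegative where $\xi(y)\ge0$ and zero where $\xi(y)=0$. For $x_0\le y\le n$ it equals*

$$\xi(y)+O\big(|\xi(y)|\max|\xi'|+(1+|\xi(y)|)^{1/2}\log^2y\big).$$

*Proof.* Put $r=1-y/n$. The difference is the signed number of members that $T_\xi$ carries upward across $r$ or across $-r$. These members lie in two intervals. Each has signed length $\xi(y')/n$ for some $y'$ with $|y'-y|\le|\xi(y')|$. Thus $\xi(y')$ has the sign of $\xi(y)$ and equals $\xi(y)(1+O(\max|\xi'|))$. All depths involved are at most $2y$. Apply (R1), splitting an interval at the origin if necessary. □

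### 5.2. The realizable lists

THEOREM 5.4. $\mathbb P(\mathcal R_n)\ge c\,\mathbb P(\mathcal T_n)$.

*Proof.* Fix a large constant $x_0$. By Lemma 5.2, the set $\mathcal E$ of $x_0$-regular lists in $\mathcal T_n$ has probability at least $\frac12\mathbb P(\mathcal T_n)$. Let $\xi(y)$ be $y^{1/2-\gamma}$ times a fixed smooth cutoff in $y/x_0$ that rises from 0 at $y=x_0$ to 1 at $y=2x_0$.

Let $\lambda\in\mathcal E$. For $y\ge x_0$ we have $|W_\lambda(y)|\le Cy^{1/2}\log^2y$, and at most $Cy$ members have depth at most $y$. Also $|\xi'|\le Cy^{-1/2-\gamma}$ and $|\xi''|\le Cy^{-3/2-\gamma}$. So (2.3) gives $J_\xi(\lambda)\ge c$.

We apply Theorem 4.3 to the list $T_\xi\lambda$, with $W=W_\lambda$. The hypotheses on $W$ follow from (2.1) and (R1), and the margin follows from Lemma 5.3. Density follows from (R1), because $T_\xi$ changes lengths and depths by factors of at most 2. For the same reason, at most a constant number $H$ of members of $T_\xi\lambda$ have depth at most $Y$.

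Thus $T_\xi\lambda$ lies in the set $\mathcal F$ of lists that are realizable for some choice of the signs of their $H$ random members of largest modulus. By (2.2),

$$c\,\mathbb P(\mathcal E)\le\mathbb P(\mathcal F)\le2^H\,\mathbb P(\mathcal R_n).\qquad\square$$

### 5.3. Dips

A *range* is the set of integers in $(J,2J]$, where $J$ is a power of 4 with $\sqrt{\log n}\le J\le\frac1{10}\log n$. There are at least $c\log\log n$ ranges, and distinct ranges are at distance at least $\sqrt{\log n}$. In the rest of this section, $j$ and $j'$ always belong to ranges, and *regular* means $(\log n)$-regular.

With $x=2^j\le\sqrt n$, define for $\tau\in[1/2,2]$

$$G_j(\tau)=2x^{-1/2}e^{-\tau n/x}\sum_{z\in\lambda}\sinh(\tau nz/x).$$

Keeping the larger exponential in each term gives

$$G_j(\tau)=x^{-3/2}\,\tau\int_0^\infty W_\lambda(y)e^{-\tau y/x}\,dy+O(1/n), \tag{5.4}$$

where the error bound holds together with two derivatives.

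Suppose at most $Cy$ members have depth at most $y$, for all $y\ge x$. Then $0\le e^{-u}-(1-u/k)^k\le u^2e^{-u}/k$ for $0\le u\le k$ gives

$$s_k(\lambda)=x^{1/2}G_j(kx/n)+O(1)\qquad(k\text{ odd},\ kx/n\in[1/2,2]). \tag{5.5}$$

Let $w\in(0,1/8]$ be a constant, to be fixed in section 5.4. Put $I_0=[1-w,1+w]$ and $I=[1-2w,1+2w]$.

LEMMA 5.5. *For each $K_1\ge1$ there is an $\varepsilon\in(0,1)$ with the following property. If $\lambda\in\mathcal S_n$ is regular and $1\le G_j''\le K_1$ on $I$, then $G_j>2\varepsilon/j$ on $I_0$.*

*Proof.* Write $G=G_j$. It is positive, because the power sums are nonnegative and tend to 1. By regularity,

$$Z=2e^{-n/(2x)}\sum_{z\in\lambda}\cosh\frac{nz}{2x}\in[1,Cx].$$

Put $\ell(u)=\log\big(x^{1/2}G(\frac12+u)/Z\big)$. Apply Corollary 3.2 with $t_0=n/(2x)$ and $t=un/x$, and discard a term that is linear in $u^2$. This shows that $u\ell(u)$ is convex in $u^2$.

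Let $\tau_0\in I_0$ and $\eta=G(\tau_0)$. We may assume that $\eta$ is less than a small constant. Positivity of $G$ at $\tau_0\pm\sqrt{2\eta/K_1}$ gives $|G'(\tau_0)|\le\sqrt{2K_1\eta}$. Choose $\delta=\pm\sqrt\eta$ with $\delta G'(\tau_0)\ge0$. For a constant $N>3$, Taylor's theorem gives

$$G(\tau_0+\delta)\ge\tfrac32\eta,\qquad G(\tau_0+N\delta)\le(1+N\sqrt{K_1})^2\eta.$$

Put $u_0=\tau_0-\frac12$, $u_1=u_0+\delta$, and $u_2=u_0+N\delta$. These lie in $[1/4,3/4]$. Write $u_1^2=(1-\theta)u_0^2+\theta u_2^2$. Then $0<\theta\le3/N$ and $(1-\theta)u_0+\theta u_2-u_1=O(N^2\eta)$. Convexity gives

$$u_1\big(\ell(u_1)-\ell(u_0)\big)\le\theta u_2\big(\ell(u_2)-\ell(u_0)\big)+CN^2\eta\,|\ell(u_0)|,$$

and so

$$\tfrac14\log\tfrac32\le\frac6N\log(1+N\sqrt{K_1})+CN^2\eta\log\frac{C\sqrt x}\eta .$$

Fix $N$ so that the first term on the right is at most $\frac18\log\frac32$. Then $\eta\log(C\sqrt x/\eta)\ge c$, which implies $\eta\ge c/j$. □

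Call $j$ *tame* for $\lambda$ if $\sum_{i\ge j}2^{j-i}M_i\le K_0$.

LEMMA 5.6. *There are absolute constants $K_0$ and $K$ such that, for every regular list, at least half of the indices in each range are tame, and $|G_j|,|G_j''|\le K$ on $[1/2,2]$ whenever $j$ is tame.*

*Proof.* Condition (R2) at the scales $2^{2J}$ and $2^{4J}$ and the Cauchy–Schwarz inequality give $\sum_{J<i\le4J}M_i\le CJ$. Condition (R1) gives $M_i\le Ci^2$ for $i>4J$. Hence

$$\sum_{J<j\le2J}\ \sum_{i\ge j}2^{j-i}M_i\le CJ,$$

which proves the first claim. The second follows from (5.4) on splitting the integral at the points $2^i$, $i\ge j$. □

### 5.4. The symmetrically realizable lists

THEOREM 5.7. $\mathbb P(\mathcal S_n)\le C(\log n)^{-c}\,\mathbb P(\mathcal T_n)$.

*Proof.* We deform each regular list in $\mathcal S_n$ so as to create dips at prescribed scales without leaving $\mathcal T_n$. The scales can essentially be recovered from the result, so different choices fill different parts of $\mathcal T_n$.

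*Step 1: constants.* Fix a smooth function $\beta$ that is positive on $(0,1)$ and zero elsewhere. Let $b(\tau)=\int\beta(y)e^{-\tau y}dy$, and put

$$\psi(\tau)=\tau b(\tau)e^{-\tau}(1-e^{1-\tau})^2,\qquad\phi(\tau)=\tau b(\tau)e^{-2\tau}.$$

Choose $w$ so that $\psi''>0$ on $I$, and put $a_*=(K+1)/\min_I\phi$. Choose $L$ so large that, for $|a|\le a_*$, the function $\Psi_a=L\psi-a\phi$ satisfies

$$\Psi_a''\ge K+3\ \text{ on }I,\qquad\Psi_a\ge\phi\ \text{ on }(0,\infty)\setminus I_0. \tag{5.6}$$

Let $K_1=K+2+\max\Psi_a''$, the maximum being over $I$ and $|a|\le a_*$. Take $\varepsilon$ from Lemma 5.5. Say that a list has a *dip at $j$* if

$$2\le G_j''\le K_1-1\ \text{ on }I\qquad\text{and}\qquad\min_{I_0}G_j\le\varepsilon/j .$$

*Step 2: deformation at one scale.* Let $\lambda\in\mathcal S_n$ be regular, let $j$ be tame, and put $x=2^j$. Define $\xi_{j,a}(y)=x^{1/2}\chi_a(y/x)$, where

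$$\chi_a(y)=L\beta(y-1)-(2eL+a)\beta(y-2)+e^2L\beta(y-3).$$

Then $\tau\int\chi_a(y)e^{-\tau y}dy=\Psi_a(\tau)$. The corresponding map moves only members with depth in $[x,4x]$, and keeps their depths in that interval. Since $|W_\lambda|\le Cx^{1/2}$ there, (2.3) shows that its Jacobian is at least $c$.

By Lemma 5.3, the change $\Delta W$ in the counting function is supported on $[x,4x]$, is nonnegative on $[x,2x]$, and satisfies

$$\Delta W=\xi_{j,a}+O(x^{0.3}). \tag{5.7}$$

We claim that

$$L_k\Delta W\ge0\qquad\text{whenever }\tau:=kx/n\notin I_0. \tag{5.8}$$

Indeed, $\Delta W\ge cx^{1/2}$ on $[\frac54x,\frac32x]$ and $\Delta W\ge-Cx^{1/2}$ on $[2x,4x]$. The kernel of $L_k$ on the second interval is at most $Ce^{-\tau/2}$ times its minimum on the first. This proves (5.8) for $\tau$ above some constant. For smaller $\tau$, (5.7) gives

$$L_k\Delta W=x^{1/2}\big(\Psi_a(\tau)+O(\tau x^{-1/5})\big),$$

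and (5.6) gives $\Psi_a(\tau)\ge c\tau$.

By (5.4) and (5.7), the change in $G_{j'}(\tau)$ is

$$2^{(j-j')/2}\,\Psi_a(2^{j-j'}\tau)+O(x^{-1/5}), \tag{5.9}$$

uniformly in $j'$ and together with two derivatives. The main term and its first two derivatives are $O(2^{-|j-j'|})$. Hence there is a constant integer $d$ such that, for $|j-j'|>d$, the main term is nonnegative on $I$ and its second derivative has modulus at most $1/2$ there.

*Step 3: deformation at several scales.* Let $S$ be a set with at most one index from each range. Let $\mathcal O_S$ consist of the lists in $\mathcal T_n$ that have a dip at every $j\in S$ and no dip at distance more than $d$ from $S$. For empty $S$ this means no dips at all.

Suppose every $j\in S$ is tame for $\lambda$. The function

$$a\mapsto\min_{I_0}(G_j+\Psi_a)$$

is Lipschitz with an absolute constant. It is at least 1 at $-a_*$ and negative at $a_*$. It therefore takes values in $[\varepsilon/(3j),\,2\varepsilon/(3j)]$ on a set of $a\in[-a_*,a_*]$ of measure at least $c/j$. Choose each $a_j$ in this set, and put $\xi=\sum_{j\in S}\xi_{j,a_j}$. We claim that $T_\xi\lambda\in\mathcal O_S$.

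The summands of $\xi$ have disjoint supports, so their effects add and their Jacobians multiply. Since $j\ge\sqrt{\log n}$, the error terms in (5.9) total $o(1/\log n)$. So do the main terms with $j$ and $j'$ in different ranges. It remains to check three things.

- Let $j\in S$. The new $G_j$ equals $G_j+\Psi_{a_j}+o(1/\log n)$, with two derivatives. So the new list has a dip at $j$, and its $G_j$ is at least $\varepsilon/(4j)$ on $I_0$.
- Let $k$ be odd. If $k2^j/n\in I_0$ for some $j\in S$, the new $s_k$ is positive by (5.5). Otherwise $s_k$ has not decreased, by (5.8). So the new list is in $\mathcal T_n$.
- Suppose the new list had a dip at some $j'$ at distance more than $d$ from $S$. By (5.9), the original list would satisfy $1\le G_{j'}''\le K_1$ on $I$ and $\min_{I_0}G_{j'}\le2\varepsilon/j'$. This contradicts Lemma 5.5.

*Step 4: counting.* Let $\mathcal E$ be the set of regular lists in $\mathcal S_n$. Apply (2.2) to $\mathcal O_S$, and average over $(a_j)\in[-a_*,a_*]^S$. Steps 2 and 3 give

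$$\mathbb P(\mathcal O_S)\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{j\in S}\frac cj\,\mathbf 1\{j\text{ is tame}\}\Big].$$

If a list lies in both $\mathcal O_S$ and $\mathcal O_{S'}$, then $S$ and $S'$ meet the same ranges, and corresponding indices differ by at most $d$. Hence $\sum_S(2d+1)^{-|S|}\mathbf 1_{\mathcal O_S}\le\mathbf 1_{\mathcal T_n}$. Taking expectations,

$$\mathbb P(\mathcal T_n)\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{\text{ranges}}\Big(1+\sum_{j\text{ tame in the range}}\frac cj\Big)\Big].$$

By Lemma 5.6 each factor is at least $1+c$, and there are at least $c\log\log n$ factors. Thus $\mathbb P(\mathcal E)\le(\log n)^{-c}\,\mathbb P(\mathcal T_n)$. Finally, Lemma 5.2 gives $\mathbb P(\mathcal S_n\setminus\mathcal E)\le C(\log n)^{-3}\,\mathbb P(\mathcal T_n)$. □

*Proof of Theorem 1.1.* For large $n$, combine Theorems 5.4 and 5.7. The remaining $n$ are covered by increasing $C$, since $\mathcal S_n\subset\mathcal R_n$. □

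REMARK 5.8. The proof of Theorem 5.7 uses symmetry only through Corollary 3.2. So all but a fraction $C(\log n)^{-c}$ of the lists in $\mathcal R_n$ violate that explicit condition.

## 6. Conclusion

The spectra of symmetric nonnegative matrices obey a convexity law that, by volume, asymptotically almost every real spectrum of a nonnegative matrix violates. In large order the difference between the RNIEP and the SNIEP is therefore typical. We have not proved a matching lower bound for $\operatorname{vol}(\mathcal S_n)/\operatorname{vol}(\mathcal R_n)$, and it would be interesting to know whether this ratio behaves like a fixed power of $\log n$.
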